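# Pessimistic bilevel optimization with breakable ties: extreme responses and a single-level Scholtes relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pessimistic bilevel programs with a compact upper-level feasible set and a smooth convex lower-level problem that has bounded variables and satisfies Slater's condition. The leader's objective need not be concave, and the pessimistic value function need not be lower semicontinuous. We call the follower's ties *breakable* if the response is unique on a dense set of leader decisions. This condition holds exactly when the problem has a single-level reformulation whose feasible set does not depend on the leader's objective.

For followers that are polynomial in their own variables, and for real analytic data, we add one explicit term to the Scholtes relaxation of the *optimistic* problem. Every feasible point of the resulting nonlinear program certifies a worst-case bound. Its optimal values converge to the pessimistic value for all leader objectives if and only if ties are breakable.

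We also identify the limit problem. Under a standard qualification condition, and for almost every linear perturbation of the follower's objective, it is the optimistic problem over the closure of the set of extreme responses. A stable example shows that its solutions need not be C-stationary.

## 1 Introduction

The subject of this paper is the problem
$$
v_p:=\inf_{x\in X}\varphi_p(x),\qquad \varphi_p(x):=\max_{y\in S(x)}F(x,y),\tag{$\mathrm P_p$}
$$
where the follower's responses are
$$
S(x):=\operatorname*{arg\,min}_y\{f(x,y)\mid g_i(x,y)\le 0,\ i=1,\dots,q\}.
$$
The following assumptions are in force throughout.

- The set $X\subset\mathbb R^n$ is nonempty and compact. The function $F$ is $C^1$, and $f,g$ are $C^2$, on $\mathbb R^n\times\mathbb R^m$.
- For $x\in X$, the functions $f(x,\cdot)$ and $g_i(x,\cdot)$ are convex, and $g(x,y)<0$ for some $y$.
- The constraints include the $2m$ bounds $\pm y_j-R\le0$. These can be appended whenever the follower's feasible sets are uniformly bounded.

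Put $L:=f+u^\top g$ and $\mathcal L:=\nabla_yL$. For $t\in[0,1]$ let
$$
\mathcal D^t(x):=\{(y,u)\mid \mathcal L(x,y,u)=0,\ u\ge0,\ g(x,y)\le0,\ -u_ig_i(x,y)\le t\ \ \forall i\}.
$$
Thus $\mathcal D:=\mathcal D^0$ describes the follower's Karush–Kuhn–Tucker (KKT) system. Benchouk, Jolaoso, Nachi and Zemkoho [1] carried the relaxation of Scholtes [19] over to $(\mathrm P_p)$ by letting $t\downarrow0$ in
$$
\min_{x\in X}\ \psi_p^t(x):=\max_{(y,u)\in\mathcal D^t(x)}F(x,y).\tag{$\mathrm{KKT}_t$}
$$

Two obstacles remain in that approach. First, $(\mathrm{KKT}_t)$ is a minmax problem with coupled nonconvex constraints. For lack of a solver, [1] solves a stationarity system instead, and this sometimes returns the optimistic value. Second, the convergence theory assumes either lower semicontinuity of $\varphi_p$ or two qualification conditions. We show that these two conditions force a unique response at the limit (Proposition 2.1).

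We replace the minmax problem by an ordinary minimization. For $t\in(0,1]$ define
$$
H_t(x,y,u):=\nabla^2_{yy}L+\frac1t\sum_{i=1}^q u_i^2\,\nabla_yg_i\nabla_yg_i^\top,\qquad
\rho_t(x,y,u):=\sqrt{t\,\operatorname{tr}H_t^{-1}}.
$$
The matrix $H_t$ is positive semidefinite for $x\in X$ and $u\ge0$. We set $\rho_t:=+\infty$ when it is singular. For a weight $\lambda>0$, consider
$$
\min_{x,y,u}\ F(x,y)+\lambda\rho_t(x,y,u)\quad\text{s.t.}\quad x\in X,\ (y,u)\in\mathcal D^t(x).\tag{$\mathrm{NLP}_t$}
$$
This program has the variables and constraints of the Scholtes relaxation of the optimistic problem. For $C^3$ lower-level data, its objective is continuously differentiable wherever it is finite.

> **Algorithm 1** (single-level Scholtes relaxation)
>
> **Step 0.** Fix a weight $\lambda$ as in Section 4 and a sequence $t_k\downarrow0$ in $(0,1]$. Put $k:=0$.
>
> **Step 1.** Compute a solution $(x^k,y^k,u^k)$ of $(\mathrm{NLP}_{t_k})$.
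>
> **Step 2.** Increase $k$ by one and return to Step 1.

Its convergence is governed by the following property.

**Definition 1.1.** Ties are *breakable* if $\{x\in X\mid S(x)\text{ is a singleton}\}$ is dense in $X$.

This property allows ties at the solution, jumps of $\varphi_p$, and a gap between the optimistic and pessimistic values (Example 2.1). It excludes ties that persist on an open set of decisions, as they do when $f\equiv0$.

Several reformulations of $(\mathrm P_p)$ and methods based on them are known; see [9, 23] and the recent papers [4, 15, 20]. They treat the inner maximization as an optimization problem of its own. Eliminating it by duality or optimality conditions calls for concavity of $F(x,\cdot)$. Without concavity, one has semi-infinite methods [22] and the minmax relaxations of [1, 2]. We are not aware of an earlier convergent single-level relaxation with one copy of the follower that allows both a general $F$ and a discontinuous $\varphi_p$.

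In game theory, von Stengel and Zamir [21] proved that tie-breaking does not affect the leader's payoff in generic bimatrix games. Related inducibility results for linear payoffs appear in [6, 8]. Section 3 gives a nonlinear counterpart, in which tie-breaking can matter. Its proof uses Molodtsov's idea of tilting the follower's objective against the leader; see [13].

Our contributions are as follows.

1. A single-level reformulation with a feasible set independent of $F$ exists if and only if ties are breakable (Theorem 3.1).
2. Under one qualification condition, and also for almost every linear tilt of $f$, this reformulation minimizes $F$ over the closure of the graph of the extreme points of $S(x)$ (Theorem 3.2).
3. For polynomial or analytic followers and a large enough fixed $\lambda$, the objective of $(\mathrm{NLP}_t)$ majorizes $\psi^t_p$. With globally solved subproblems, Algorithm 1 converges for all $F$ if and only if ties are breakable (Theorems 4.1 and 4.2). No further qualification condition, error bound or second-order condition is needed. A version for $C^3$ data holds under a qualification condition (Theorem 4.3).
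4. For linear-quadratic followers, under a linear independence condition, we derive necessary optimality conditions and describe the limits of KKT points of $(\mathrm{NLP}_t)$ along which $\rho_t\to0$. We show that C-stationarity can miss the pessimistic solution in a stable way (Section 5).

Section 2 contains the preliminaries. Section 3 treats the reformulations, Section 4 global and local solutions, and Section 5 stationary points. Section 6 concludes.

## 2 Basic tools and preliminary analysis

For $c\in\mathbb R^m$, let $S_c(x)$ be the response set for the tilted objective $f(x,y)-\langle c,y\rangle$. Adding the two optimality inequalities gives
$$
\langle c'-c,\,y'-y\rangle\ge0\qquad\text{for } y\in S_c(x),\ y'\in S_{c'}(x).\tag{2.1}
$$
Let $\Delta_t(x)$ be the diameter of the projection of $\mathcal D^t(x)$ onto the $y$-space.

**Lemma 2.1.**

(i) The feasible set of $(\mathrm{NLP}_t)$ is compact.

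(ii) Each $S_c(x)$, $x\in X$, is nonempty, compact and convex, and $(x,c)\mapsto S_c(x)$ has a closed graph. In particular, an inclusion $S_c(x)\subset V$ with $V$ open persists for nearby $(x,c)\in X\times\mathbb R^m$.

(iii) The functions $\varphi_p$ and $\operatorname{diam}S(\cdot)$ are upper semicontinuous on $X$. As $t\downarrow0$, we have $\psi_p^t(x)\downarrow\varphi_p(x)$ and $\Delta_t(x)\downarrow\operatorname{diam}S(x)$.

*Proof.* By compactness there is $\sigma>0$ such that each $x\in X$ admits $\hat y$ with $g_i(x,\hat y)\le-\sigma$ for all $i$. Suppose that $\mathcal L(x,y,u)=c$, $u\ge0$, $g(x,y)\le0$ and $-u_ig_i(x,y)\le1$ for all $i$. Then $y$ minimizes $L(x,\cdot,u)-\langle c,\cdot\rangle$, so
$$
\sigma\|u\|_1\le f(x,\hat y)-f(x,y)+\langle c,y-\hat y\rangle+q.
$$
Hence the multipliers are bounded when $c$ is, and (i) follows. The KKT conditions characterize $S_c(x)$, and the bound lets us pass to the limit in them. This gives (ii) and the semicontinuity claims. Finally, the compact sets $\mathcal D^t(x)$ decrease to $\mathcal D(x)$. ∎

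The infimum $v_p$ need not be attained. We therefore use the lower semicontinuous hull
$$
\bar\varphi_p(x):=\lim_{\varepsilon\downarrow0}\ \inf\{\varphi_p(x')\mid x'\in X,\ \|x'-x\|<\varepsilon\}.
$$
Its minimum is $v_p$, and we call its minimizers *generalized solutions*; see [11] for related notions. They are the cluster points of minimizing sequences, and they include all ordinary solutions.

This is also what $(\mathrm{KKT}_t)$ computes. Indeed, if $x^t$ solves $(\mathrm{KKT}_t)$, then $\varphi_p(x^t)\le\psi^t_p(x)\to\varphi_p(x)$ for every $x\in X$.

Next we recall the qualification conditions of [1, 5]. For $(y,u)\in\mathcal D(x)$ put
$$
\nu:=\{i\mid u_i>0\},\qquad \eta:=\{i\mid g_i(x,y)<0\},\qquad\theta:=\{i\mid u_i=g_i(x,y)=0\}.
$$
For $(\beta,\gamma)\in\mathbb R^m\times\mathbb R^q$ write $\mu_i:=\nabla_yg_i^\top\beta$ and
$$
T_x:=\nabla_x\mathcal L^\top\beta+\sum_i\gamma_i\nabla_xg_i,\qquad T_y:=\nabla^2_{yy}L\,\beta+\sum_i\gamma_i\nabla_yg_i.
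$$
Let $\Lambda$ be the set of $(\beta,\gamma)$ with $T_y=0$, $\mu_\nu=0$, $\gamma_\eta=0$ and
$$
(\gamma_i>0\text{ and }\mu_i>0)\quad\text{or}\quad\gamma_i\mu_i=0\qquad\text{for all }i\in\theta.
$$
With $N_X$ denoting the limiting normal cone, consider the conditions
$$
\begin{aligned}
(A_1^m)&\qquad(\beta,\gamma)\in\Lambda,\ T_x=0\ \Longrightarrow\ (\beta,\gamma)=0,\\
(A_2^m)&\qquad(\beta,\gamma)\in\Lambda\ \Longrightarrow\ T_x=0,\\
(A_X^m)&\qquad(\beta,\gamma)\in\Lambda,\ -T_x\in N_X(x)\ \Longrightarrow\ (\beta,\gamma)=0.
\end{aligned}
$$
The convergence theorem for stationary points in [1] assumes the first two. The third is the usual absence of abnormal multipliers. It coincides with $(A_1^m)$ at interior points of $X$.

**Proposition 2.1.**

(i) If $(A_1^m)$ and $(A_2^m)$ hold at one point $(y,u)\in\mathcal D(x)$, then $S(x)=\{y\}$.

(ii) Let $(A_1^m)$ hold whenever $x\in\operatorname{int}X$ and $(y,u)\in\mathcal D(x)$. Then, for almost every $x\in\operatorname{int}X$, the matrix $H_1$ is positive definite on $\mathcal D(x)$ and $S(x)$ is a singleton.

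*Proof.* Let $(y,u)\in\mathcal D(x)$, $y'\in S(x)$ and $d:=y'-y$. Every $y''\in[y,y']$ satisfies
$$
L(x,y,u)\le L(x,y'',u)\le f(x,y'')=L(x,y,u).
$$
Hence $\mathcal L(x,\cdot,u)$ and $g_\nu(x,\cdot)$ vanish on this segment. Differentiating gives
$$
\nabla^2_{yy}L\,d=0,\qquad\nabla_yg_i^\top d=0\quad(i\in\nu).\tag{2.2}
$$
Thus $(d,0)\in\Lambda$, and the two conditions in (i) give $d=0$.

For (ii), fix an index set $J$ and set $u_i=0$ for $i\notin J$. Let $M_J$ be the set of solutions $(x,y,u_J)$ of $\mathcal L=0$, $g_J=0$ at which the Jacobian of these equations is surjective. This is a $C^1$ manifold of dimension $n$.

It contains every KKT point with $x\in\operatorname{int}X$ and $\nu=J$. Indeed, a left null vector $(\beta,\gamma_J)$ of the Jacobian, extended by zeros, lies in $\Lambda$ and has $T_x=0$, so it vanishes.

By Sard's theorem in equal dimensions, almost every $x$ is a regular value of all the projections $M_J\to\mathbb R^n$. Take such an $x\in\operatorname{int}X$ and $(y,u)\in\mathcal D(x)$. If $d$ satisfies (2.2), then $(0,d,0)$ is tangent to $M_\nu$ and projects to zero, so $d=0$. Since (2.2) describes $\ker H_1$, both claims follow. ∎

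**Example 2.1.** Let $X=[-1,1]^2$, $f=x_1y$, $g=(-y-1,\ y-1)$ and
$$
F(x,y)=(2x_2-y)^2+y^2+y-x_1y.
$$
Then $S(x)=\{-\operatorname{sign}x_1\}$ for $x_1\ne0$ and $S(x)=[-1,1]$ for $x_1=0$, so ties are breakable.

We have $\varphi_p(x)=(2x_2+1)^2+x_1$ for $x_1>0$ and $\varphi_p(x)\ge2$ otherwise. Thus $v_p=0$. The only generalized solution is $\bar x=(0,-\frac12)$, although $\varphi_p(\bar x)=6$. The optimistic value is $-\frac14$, attained at $x=(0,-\frac14)$, $y=-\frac12$.

Condition $(A^m_X)$ holds everywhere. At most one constraint is active, so $T_y=0$ gives $\gamma=0$. Then $\beta=0$ follows from $\mu_\nu=0$ if $x_1\neq0$, and from $-(\beta,0)\in N_X(x)$ if $x_1=0$.

## 3 Single-level reformulations

Call $(x,y)\in X\times\mathbb R^m$ *inducible* if, for all neighborhoods $U$ of $x$ and $V$ of $y$, some $x'\in U\cap X$ satisfies $S(x')\subset V$. The set $\mathcal I$ of inducible pairs is a compact subset of $\operatorname{gph}S$. It does not depend on $F$, and $\bar\varphi_p(x)\le F(x,y)$ on $\mathcal I$.

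The sets $\{x\in X\mid\operatorname{diam}S(x)<\varepsilon\}$ are relatively open. Baire's theorem therefore gives
$$
\text{ties are breakable}\iff\{x\in X\mid\operatorname{diam}S(x)<\varepsilon\}\text{ is dense in $X$ for all }\varepsilon>0.\tag{3.1}
$$

**Theorem 3.1.** The following statements are equivalent.

(a) Ties are breakable.

(b) There is a set $\Omega\subset X\times\mathbb R^m$ such that $v_p=\inf_\Omega F$ for every $C^1$ objective $F$.

In this case $\operatorname{cl}\Omega=\mathcal I$, and
$$
\bar\varphi_p(x)=\min\{F(x,y)\mid(x,y)\in\mathcal I\}\qquad\text{for all }x\in X.\tag{3.2}
$$

*Proof.* Assume (a) and fix $x\in X$. The set of $x'\in X$ with $\|x'-x\|<1/k$ and $\varphi_p(x')<\bar\varphi_p(x)+1/k$ is nonempty and relatively open. It therefore contains a point $x^k$ with $S(x^k)=\{y^k\}$. Any cluster point $y$ of $(y^k)$ satisfies $(x,y)\in\mathcal I$ and $F(x,y)\le\bar\varphi_p(x)$. This proves (3.2), and hence (b) with $\Omega=\mathcal I$.

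Assume (b). For $F=\|x-\bar x\|^2+\|y-\bar y\|^2$, we have $v_p=0$ exactly when $(\bar x,\bar y)\in\mathcal I$. We have $\inf_\Omega F=0$ exactly when $(\bar x,\bar y)\in\operatorname{cl}\Omega$. Hence $\operatorname{cl}\Omega=\mathcal I$. Taking $F=\|x-\bar x\|^2$ with $\bar x\in X$ shows that $\mathcal I$ projects onto $X$. Now (3.1) yields (a). ∎

By projection, (b) covers models with any number of auxiliary variables, provided that their constraints do not involve $F$.

**Proposition 3.1.** Let $X=\operatorname{cl}\operatorname{int}X$. Ties are breakable in each of the following cases.

(a) Condition $(A_1^m)$ holds whenever $x\in\operatorname{int}X$ and $(y,u)\in\mathcal D(x)$.

(b) The leader sets prices: $x=(x',x'')$ with $x''\in\mathbb R^m$, $f=f_0(x',y)+\langle x'',y\rangle$, and $g$ does not depend on $x''$.

*Proof.* Case (a) follows from Proposition 2.1(ii). In case (b), fix $x'$. The follower's optimal value is a finite concave function of $x''$, and every response is a supergradient of it. The response is therefore unique on the dense set where this function is differentiable. ∎

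The definition of $\mathcal I$ is implicit. We now identify it with the compact set
$$
\mathcal E:=\operatorname{cl}\{(x,y)\mid x\in X,\ y\in\operatorname{ext}S(x)\},
$$
where $\operatorname{ext}$ denotes the set of extreme points. Clearly $\mathcal I\subset\mathcal E\subset\operatorname{gph}S$. We write $\mathcal I_c$, $\mathcal E_c$ and $v_p(c)$ for the corresponding objects of the tilted problem.

**Theorem 3.2.**

(i) The equality $\mathcal I=\mathcal E$ holds if and only if
$$
\lim_{c\to0}\operatorname{dist}\big((x,y),\operatorname{gph}S_c\big)=0\qquad\text{for all }x\in X,\ y\in\operatorname{ext}S(x).\tag{3.3}
$$
In that case ties are breakable and, for every $F$ and $x\in X$,
$$
\bar\varphi_p(x)=\min\{F(x,y)\mid(x,y)\in\mathcal E\},\qquad v_p=\min_{\mathcal E}F.\tag{3.4}
$$

(ii) Condition (3.3) holds if, for each $x\in X$ and $y\in\operatorname{ext}S(x)$, condition $(A_X^m)$ holds for at least one multiplier $u$.

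(iii) Without any qualification condition, $\mathcal I_c=\mathcal E_c$ for all $c$ outside a countable union of Lipschitz hypersurfaces of $\mathbb R^m$.

(iv) For every instance, $\liminf_{c\to0}v_p(c)\le\min_{\mathcal E}F\le v_p$. Thus $v_p=\min_{\mathcal E}F$ whenever $v_p(\cdot)$ is continuous at $0$.

*Proof.* We use Straszewicz's theorem [16, Theorem 18.6]: the exposed points of a compact convex set are dense in its extreme points.

(i) Assume (3.3). Let $\bar y$ be the unique maximizer of $\langle\xi,\cdot\rangle$ on $S(\bar x)$. There are $(x^k,y^k)\to(\bar x,\bar y)$ with $x^k\in X$ and $y^k\in S_{-\xi/k}(x^k)$. By (2.1),
$$
\langle\xi,y\rangle\ge\langle\xi,y^k\rangle\qquad\text{for every }y\in S(x^k).
$$
Any cluster point of points chosen in the sets $S(x^k)$ lies in $S(\bar x)$ and has $\xi$-value at least $\langle\xi,\bar y\rangle$. It must equal $\bar y$, so $(\bar x,\bar y)\in\mathcal I$. Since $\mathcal I$ is closed, Straszewicz's theorem gives $\mathcal E\subset\mathcal I$.

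Conversely, an inclusion $S(x')\subset V$ with $V$ open persists under small tilts. Thus the limit in (3.3) is zero at every inducible pair.

If $\mathcal I=\mathcal E$, then $\mathcal I$ projects onto $X$. Ties are breakable by (3.1), and (3.2) becomes (3.4).

(ii) Write the KKT system as
$$
x\in X,\qquad\mathcal L(x,y,u)=0,\qquad(u_i,g_i(x,y))\in\{(a,b)\mid a\ge0\ge b,\ ab=0\}\quad\forall i.
$$
Condition $(A_X^m)$ says that this system has no nonzero abnormal multiplier with respect to limiting normal cones. By the Mordukhovich criterion [17, Example 9.44], the system is metrically regular at $(x,y,u)$. Hence, for small $c$, the system with $\mathcal L=c$ has a solution within distance $O(\|c\|)$. Its $(x,y)$-part lies in $\operatorname{gph}S_c$.

(iii) Let $\bar y$ be the unique maximizer of $\langle\xi,\cdot\rangle$ on $S_c(\bar x)$, with $\xi\ne0$. Let $V$ be an open neighborhood of $\bar y$. We claim that there is $\delta>0$ such that
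$$
S_{c+h}(\bar x)\subset V\quad\text{for all }h\in\Gamma(\xi,\delta):=\{\sigma\xi'\mid0<\sigma<\delta,\ \|\xi'-\xi\|<\delta\}.\tag{3.5}
$$
Otherwise there are $\sigma_k\downarrow0$, $\xi_k\to\xi$ and $y^k\in S_{c+\sigma_k\xi_k}(\bar x)\setminus V$. By (2.1), $\langle\xi_k,y^k-\bar y\rangle\ge0$. Every cluster point of $(y^k)$ then equals $\bar y$, a contradiction. By shrinking $\Gamma$, we may take $\xi$ and $\delta$ in (3.5) rational, with $\delta<\|\xi\|$.

Let $U$ and $V$ range over countable bases of $X$ and $\mathbb R^m$, and set
$$
O_{UV}:=\{c\mid S_c(x)\subset V\text{ for some }x\in U\}.
$$
If $\mathcal I_c\ne\mathcal E_c$, some exposed pair $(\bar x,\bar y)$ is not inducible. It then has a basic neighborhood $U\times V$ with $c\notin O_{UV}$. By (3.5), $c$ belongs to one of the countably many sets
$$
Z=\{c\notin O_{UV}\mid c+\Gamma(\xi,\delta)\subset O_{UV}\}.
$$
For $c,c'\in Z$, neither $c-c'$ nor $c'-c$ lies in $\Gamma(\xi,\delta)$. So, for sufficiently close $c,c'\in Z$, the component of $c-c'$ along $\xi$ is bounded by a fixed multiple of its component in $\xi^\perp$. Thus $Z$ is locally contained in a Lipschitz graph over $\xi^\perp$. This last step is the classical argument for contingent cones [18, Chapter IX].

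(iv) The second inequality holds because every $S(x)$ has an extreme point. Applying (3.5) at $c=0$ with shrinking $V$ gives $\liminf_{c\to0}v_p(c)\le F(\bar x,\bar y)$ for every exposed pair. Such pairs are dense in $\mathcal E$. ∎

Formula (3.4) takes the *best* extreme response, although the follower is adversarial. An arbitrarily small change of $x$ steers the follower to any extreme response that the leader prefers. A linear tilt keeps a linear follower linear, so it does not remove ties. In Example 2.1 it only moves them to $x_1=c$.

**Corollary 3.1.** Suppose that (3.3) holds and $F(x,\cdot)$ is quasiconcave for $x\in X$. Then $\bar\varphi_p(x)=\min_{y\in S(x)}F(x,y)$ on $X$. In particular, the optimistic and pessimistic values coincide.

*Proof.* A continuous quasiconcave function attains its minimum over a compact convex set at an extreme point. Apply (3.4) and $\mathcal E\subset\operatorname{gph}S$. ∎

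Under (3.3), the two values can therefore differ only when $F(x,\cdot)$ fails to be quasiconcave, as happens for tracking objectives.

The set $\mathcal E$ is explicit for *linear-quadratic* followers,
$$
f(x,y)=\tfrac12y^\top Qy+a(x)^\top y,\qquad g(x,y)=By-b(x),\qquad Q\succeq0.\tag{LQ}
$$
Call an index set $J$ *spanning* if $[\,Q\ \ B_J^\top\,]$ has rank $m$. Fix a vector $w$ outside the ranges of these matrices for all nonspanning $J$. Almost every $w$ qualifies.

**Corollary 3.2.** Under (LQ), the set $\mathcal E$ consists of the pairs in $\operatorname{gph}S$ whose active set is spanning. If (3.3) also holds, then $v_p$ is the optimal value of
$$
\begin{aligned}
\min\ F(x,y)\quad\text{s.t.}\quad&x\in X,\quad\mathcal L(x,y,u)=0,\quad Q\zeta^0+B^\top(\zeta^+-\zeta^-)=w,\\
&u,\zeta^+,\zeta^-\ge0,\quad g(x,y)\le0,\quad(u+\zeta^++\zeta^-)^\top g(x,y)=0.
\end{aligned}
$$
In that case the generalized solutions are exactly the $x$-parts of the solutions of this program.

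*Proof.* Let $y\in S(x)$ have active set $I$. If $y\pm d\in S(x)$, then $B_Id=0$ and $Qd=0$. Conversely, along any such $d$ a short segment centered at $y$ is feasible. The objective is affine on it, and hence constant. So $y$ is extreme exactly when $I$ is spanning.

These pairs form a closed set, because active sets can only grow in the limit. Finally, $I$ is spanning exactly when $w$ is in the range of $[\,Q\ \ B_I^\top\,]$. The feasible set above therefore projects onto $\mathcal E$, and (3.4) applies. ∎

## 4 Computing global and local optimal solutions

The main results of this section concern two classes of data.

- **(Pol)** For $x\in X$, the functions $f(x,\cdot)$ and $g_i(x,\cdot)$ are polynomials of degree at most $r$.
- **(An)** The functions $f$ and $g$ are real analytic, and $X=\{x\mid G(x)\le0\}$ for a real analytic map $G$.

We need two estimates. The first says that $\rho_t$, evaluated at any one point of $\mathcal D^t(x)$, bounds the distance to the $y$-parts of all the others. It is an analogue of the outer Dikin ellipsoid of interior point theory [14], and it needs neither centrality nor self-concordance.

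**Lemma 4.1.** Under (Pol) or (An) there is $\kappa>0$ such that
$$
\|y'-y\|\le\sqrt\kappa\,\rho_t(x,y,u)\tag{4.1}
$$
for all $t\in(0,1]$, $x\in X$ and $(y,u),(y',u')\in\mathcal D^t(x)$. Under (Pol) one may take $\kappa=8qr^4+5q^2$. If $f$ and $g$ are merely $C^3$, then (4.1) holds with an additional factor $t^{-1/4}$ on the right.

*Proof.* We suppress $x$. Put $d:=y'-y$, $s:=-g(y)$ and $s':=-g(y')$. For a convex function $h$, let
$$
e_h:=h(y')-h(y)-\nabla h(y)^\top d\ge0.
$$
Since $y'$ minimizes $L(\cdot,u')$, we have $f(y')-qt\le L(y',u')\le L(y,u')\le f(y)$. Together with $\mathcal L(y,u)=0$, this gives
$$
e_f+\sum_iu_i(e_{g_i}+s_i')=f(y')-f(y)+u^\top s\le2qt.\tag{4.2}
$$
Next,
$$
u_i\nabla g_i(y)^\top d=u_is_i-u_i(e_{g_i}+s'_i)
$$
is a difference of two nonnegative numbers. By (4.2),
$$
\frac1t\sum_i\big(u_i\nabla g_i(y)^\top d\big)^2\le\frac{qt^2+(2qt)^2}t\le5q^2t.\tag{4.3}
$$

It remains to bound $d^\top\nabla^2_{yy}L\,d=P''(0)$, where $P(\sigma):=L(y+\sigma d,u)-L(y,u)$. The function $P$ is convex with $P(0)=P'(0)=0$. Hence, by (4.2),
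$$
0\le P(\sigma)\le\sigma P(1)\le2qt\sigma\qquad\text{on }[0,1].
$$

Under (Pol), we use Markov's inequality [3]: a polynomial of degree at most $r$ satisfies $\max_{[0,1]}|P'|\le2r^2\max_{[0,1]}|P|$. Applying it twice gives $P''(0)\le8qr^4t$.

Under (An), Lemma A.1 in the appendix gives a uniform constant $C$ with $d^\top\nabla^2h(y)d\le Ce_h$ for $h\in\{f,g_1,\dots,g_q\}$. Thus $P''(0)\le2qCt$.

In both cases, (4.3) yields $d^\top H_td\le\kappa t$. If $H_t\succ0$, then $\|d\|^2\le(\operatorname{tr}H_t^{-1})\,d^\top H_td$, which proves (4.1). For singular $H_t$ there is nothing to prove.

For $C^3$ data, Lemma 2.1(i) with $t=1$ gives a uniform $M$ such that $P(\sigma)\ge\frac12P''(0)\sigma^2-M\sigma^3$ on $[0,1]$. Taking $\sigma=\sqrt t$ gives $P''(0)\le(4q+2M)\sqrt t$. Hence $d^\top H_td\le\kappa\sqrt t$. ∎

The second estimate goes the other way. The matrix $H_t$ can be singular at every exact KKT point even when the response is unique, as for $f=y^4$. The relaxed set nevertheless contains a point at which $\rho_t$ is small. We find it by averaging the Laplacian of a convex function over a cube, a device also used in [10].

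**Lemma 4.2.** For all $x\in X$ and $t\in(0,1]$ there is $(y,u)\in\mathcal D^t(x)$ with
$$
\rho_t(x,y,u)^2\le4mR\,\Delta_t(x).
$$

*Proof.* Write $s_i(y):=-g_i(x,y)$. On the nonempty bounded open convex set $\{y\mid s(y)>0\}$, consider
$$
\phi(y):=f(x,y)-\frac t2\sum_i\log s_i(y).
$$
This function tends to $+\infty$ at the boundary. Its Hessian is positive definite because of the bound constraints. Hence $\nabla\phi(y)=c$ has a unique solution $y(c)$ for every $c\in\mathbb R^m$. The map $y(\cdot)$ is $C^1$, with Jacobian $\nabla^2\phi(y(c))^{-1}$.

Let $\delta:=t/(4R)$ and $c\in[-\delta,\delta]^m$. Put $\hat u_i:=t/(2s_i(y(c)))$, so that $\mathcal L(x,y(c),\hat u)=c$. For each $j$, add $|c_j|$ to the multiplier of $-y_j-R\le0$ if $c_j>0$, and to that of $y_j-R\le0$ otherwise. The resulting vector $u(c)\ge\hat u$ satisfies $\mathcal L=0$.

The slack of a bound is at most $2R$, so $u_i(c)s_i(y(c))\le t/2+2R\delta=t$. Thus $(y(c),u(c))\in\mathcal D^t(x)$. Since the bounds have zero Hessian,
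$$
\nabla^2\phi(y(c))=\nabla^2_{yy}L+\frac2t\sum_i\hat u_i^2\,\nabla_yg_i\nabla_yg_i^\top\preceq2H_t(x,y(c),u(c)).
$$
It follows that
$$
\operatorname{tr}H_t(x,y(c),u(c))^{-1}\le2\sum_{j=1}^m\frac{\partial y_j}{\partial c_j}(c).
$$
Integrating first in $c_j$ shows that the mean of $\partial y_j/\partial c_j$ over the cube is at most $\Delta_t(x)/(2\delta)$. Hence some $c$ in the cube satisfies
$$
\operatorname{tr}H_t(x,y(c),u(c))^{-1}\le m\Delta_t(x)/\delta=4mR\,\Delta_t(x)/t.\qquad∎
$$

Let $\ell$ be a Lipschitz constant of $F(x,\cdot)$ on $[-R,R]^m$, uniform in $x\in X$. Define
$$
\vartheta^t(x):=\min\{F(x,y)+\lambda\rho_t(x,y,u)\mid(y,u)\in\mathcal D^t(x)\}.
$$
The objective is lower semicontinuous, and by Lemma 4.2 it is finite somewhere. So this minimum is attained, and $(\mathrm{NLP}_t)$ has a global solution.

**Theorem 4.1.** Assume (Pol) or (An), and let $\lambda\ge\ell\sqrt\kappa$. Every feasible point of $(\mathrm{NLP}_t)$ satisfies
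$$
F(x,y)-\ell\sqrt\kappa\,\rho_t\le\varphi_p(x)\le\psi^t_p(x)\le F(x,y)+\ell\sqrt\kappa\,\rho_t.\tag{4.4}
$$
Moreover, for all $x\in X$,
$$
\psi_p^t(x)\le\vartheta^t(x)\le\psi_p^t(x)+2\lambda\sqrt{mR\,\Delta_t(x)}.\tag{4.5}
$$

*Proof.* Lemma 4.1 and the inclusion $\mathcal D(x)\subset\mathcal D^t(x)$ give (4.4), and hence the left inequality in (4.5). For the right inequality, evaluate the objective at the point from Lemma 4.2. ∎

The guarantee (4.4) applies to any feasible point returned by a solver, whether or not that point is optimal. We can now state the main convergence result.

**Theorem 4.2.** Assume (Pol) or (An).

(i) Let ties be breakable, let $\lambda>\ell\sqrt\kappa$, and let $(x^t,y^t,u^t)$ solve $(\mathrm{NLP}_t)$ globally. Then, as $t\downarrow0$,
$$
\min_X\vartheta^t\to v_p,\qquad\varphi_p(x^t)\to v_p,\qquad\rho_t(x^t,y^t,u^t)\to0.
$$
Every cluster point $(\bar x,\bar y)$ of $(x^t,y^t)$ minimizes $F$ over $\mathcal I$, and $\bar x$ is a generalized solution of $(\mathrm P_p)$.

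(ii) Let ties be breakable, let $\lambda>\ell\sqrt\kappa$, and let $\bar x$ be a strict local minimizer of $\bar\varphi_p$. Then, for small $t$, there are local solutions of $(\mathrm{NLP}_t)$ with $x^t\to\bar x$ and $\varphi_p(x^t)\to\bar\varphi_p(\bar x)$.

(iii) Conversely, suppose that for every $F$ there is $\lambda>0$ with $\min_X\vartheta^t\to v_p$. Then ties are breakable.

*Proof.* Suppose that ties are breakable. By (4.5) and Lemma 2.1(iii), we have $\vartheta^t\ge\varphi_p$ on $X$, and $\vartheta^t(x)\to\varphi_p(x)$ wherever $S(x)$ is a singleton. These points are dense and $\varphi_p$ is upper semicontinuous. Therefore
$$
\lim_{t\downarrow0}\ \inf_O\vartheta^t=\inf_O\varphi_p\qquad\text{for every nonempty relatively open }O\subset X.\tag{4.6}
$$

(i) Take $O=X$. By (4.4),
$$
\varphi_p(x^t)+(\lambda-\ell\sqrt\kappa)\,\rho_t(x^t,y^t,u^t)\le\min_X\vartheta^t\longrightarrow v_p.
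$$
Since $\varphi_p(x^t)\ge v_p$, we obtain $\varphi_p(x^t)\to v_p$, $\rho_t\to0$ and $F(x^t,y^t)\to v_p$. By Lemma 4.1, $S(x^t)$ lies in a ball about $y^t$ whose radius tends to zero. Every cluster point is therefore inducible, and (3.2) gives the remaining claims.

(ii) Choose $\varepsilon>0$ so that $\bar x$ is the only minimizer of $\bar\varphi_p$ on $\{x\in X\mid\|x-\bar x\|\le\varepsilon\}$. Solve $(\mathrm{NLP}_t)$ with the extra constraint $\|x-\bar x\|\le\varepsilon$. Applying (4.6) to the open ball gives
$$
\limsup_{t\downarrow0}\varphi_p(x^t)\le\limsup_{t\downarrow0}\vartheta^t(x^t)\le\bar\varphi_p(\bar x).
$$
Hence $x^t\to\bar x$ and $\varphi_p(x^t)\to\bar\varphi_p(\bar x)$. The extra constraint is eventually inactive.

(iii) Fix $\bar x\in X$ and take $F=\|x-\bar x\|^2$, so that $v_p=0$. The solutions of $(\mathrm{NLP}_t)$ then satisfy $x^t\to\bar x$ and $\rho_t\to0$. Lemma 4.1 gives $\operatorname{diam}S(x^t)\to0$. Now apply (3.1). ∎

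By Theorems 3.1 and 4.2, for polynomial or analytic followers, Algorithm 1 converges for all $F$ exactly when some single-level reformulation independent of $F$ exists. Under (3.3), it converges to the solutions of $\min_{\mathcal E}F$.

For general smooth data we let the weight grow and use $(A_1^m)$.

**Theorem 4.3.** Let $f,g$ be $C^3$ and $X=\operatorname{cl}\operatorname{int}X$. Assume that $(A_1^m)$ holds whenever $x\in\operatorname{int}X$ and $(y,u)\in\mathcal D(x)$. With $\lambda=t^{-1/3}$, the conclusions of Theorem 4.2(i) and (ii) hold.

*Proof.* By Lemma 4.1, any two points of $\mathcal D^t(x)$ satisfy $\|y'-y\|\le\sqrt\kappa\,t^{1/12}\lambda\rho_t$. Hence, for small $t$, every feasible point satisfies $\psi_p^t(x)\le F(x,y)+\frac12\lambda\rho_t$.

By Proposition 2.1(ii), there is a dense set of $x$ with a point $(y,u)\in\mathcal D(x)$ at which $H_1\succ0$. Since $H_t\succeq H_1$, at such an $x$ we have
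$$
\vartheta^t(x)\le\varphi_p(x)+t^{1/6}\sqrt{\operatorname{tr}H_1^{-1}}.
$$
Thus (4.6) holds. The rest of the preceding proof applies, with $\lambda\rho_t\to0$ in part (i). ∎

**Example 4.1.** In Example 2.1, $\rho_t=t/\|u\|$. For small $t$, the point $x=(\sqrt{\lambda t},-\frac12)$, $y=-1$, $u=(\sqrt{\lambda t},0)$ is feasible for $(\mathrm{NLP}_t)$ and has objective value $2\sqrt{\lambda t}$. Its $x$-part approaches $\bar x$ from the side on which the worst-case cost tends to $v_p=0$. Without the term $\lambda\rho_t$, the solutions would converge to the optimistic decision $(0,-\frac14)$, whose worst-case cost is $\frac{17}4$.

## 5 Computing stationary points

In this section the follower has the form (LQ), and $X=\{x\mid G(x)\le0\}$ with $G$ of class $C^1$. We fix $\lambda>\ell\sqrt\kappa$.

A point $\bar z=(\bar x,\bar y,\bar u)$ with $\bar x\in X$ and $(\bar y,\bar u)\in\mathcal D(\bar x)$ is *weakly stationary* if some $(\alpha,\beta,\gamma)$ satisfies
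$$
\begin{gathered}
\nabla_xF+\nabla G^\top\alpha+T_x=0,\qquad\nabla_yF+T_y=0,\\
\alpha\ge0,\qquad\alpha^\top G(\bar x)=0,\qquad\mu_\nu=0,\qquad\gamma_\eta=0.
\end{gathered}\tag{5.1}
$$
C-stationarity in the sense of [1] requires in addition that $\gamma_i\mu_i\ge0$ for $i\in\theta$ and that $\bar y$ is a worst-case response.

Put $I:=\nu\cup\theta$. We say that MPCC-LICQ holds at $\bar z$ if the gradients of the following functions are linearly independent: the active $G_j$, the components of $\mathcal L$, the $g_i$ with $i\in I$, and the $u_i$ with $i\notin\nu$.

Under (3.3), every local minimizer of $\bar\varphi_p$ is the $x$-part of a local minimizer of $F$ on $\mathcal E$. The next result therefore gives necessary conditions at generalized solutions.

**Theorem 5.1.** Let $(\bar x,\bar y)$ be a local minimizer of $F$ on $\mathcal E$, and let MPCC-LICQ hold at $\bar z=(\bar x,\bar y,\bar u)$ for a multiplier $\bar u$.

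(i) System (5.1) has a unique solution. It satisfies
$$
\mu_i\ge0\ \text{ for all }i\in\theta,\qquad\gamma_i\ge0\ \text{ for all $i\in\theta$ such that $I\setminus\{i\}$ is spanning}.\tag{5.2}
$$

(ii) If $(\bar x,\bar y)$ minimizes $F$ on $\mathcal E$ globally, then $F(\bar x,\bar y)=v_p$ and $\bar x$ is a generalized solution. Moreover,
$$
v_p\le\inf_X\psi_p^t\le\min_X\vartheta^t\le v_p+O(\sqrt t).
$$

*Proof.* (i) For a spanning set $J$ with $\nu\subset J\subset I$, minimize $F$ subject to $G\le0$, $\mathcal L=0$ and
$$
g_i=0,\ u_i\ge0\quad(i\in J),\qquad g_i\le0,\ u_i=0\quad(i\notin J).
$$
By Corollary 3.2, all feasible points project into $\mathcal E$. So $\bar z$ is a local minimizer, and the active gradients are linearly independent there. The KKT conditions give (5.1), with $\mu_i\ge0$ on $J$ and $\gamma_i\ge0$ on $I\setminus J$. By MPCC-LICQ, the solution of (5.1) is unique and hence independent of $J$. Take $J=I$, and then $J=I\setminus\{i\}$ whenever this set is spanning.

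(ii) By MPCC-LICQ there is $z^t=\bar z+O(\sqrt t)$ at which $u_i=\sqrt t$ for $i\in\theta$, while all the other functions listed in that condition vanish. For small $t$, we have $x^t\in X$, $(y^t,u^t)\in\mathcal D(x^t)$ and $u^t_i\ge\sqrt t$ on $I$. Hence $H_t(z^t)\succeq Q+B_I^\top B_I\succ0$, and $\rho_t(z^t)=O(\sqrt t)$. Theorem 4.1 gives
$$
v_p\le\varphi_p(x^t)\le\vartheta^t(x^t)\le F(\bar x,\bar y)+O(\sqrt t).
$$
Since $F(\bar x,\bar y)=\min_{\mathcal E}F\le v_p$, all claims follow. ∎

Part (ii) does not assume (3.3). Checking MPCC-LICQ at one global solution of the program in Corollary 3.2 thus certifies that its value is $v_p$. The one-sided condition (5.2) is a refinement of A-stationarity [7].

**Theorem 5.2.** Let $t_k\downarrow0$, and let $z^k=(x^k,y^k,u^k)$ be KKT points of $(\mathrm{NLP}_{t_k})$ with $z^k\to\bar z$ and $\rho_{t_k}(z^k)\to0$. Assume MPCC-LICQ at $\bar z$. Then $(\bar x,\bar y)$ is inducible, $\varphi_p(x^k)\to F(\bar x,\bar y)$, and (5.1) holds with
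$$
\gamma_i>0\ \Longrightarrow\ \mu_i\ge0\qquad(i\in\theta).\tag{5.3}
$$

*Proof.* The first two claims follow from (4.1) and (4.4).

Under (LQ), $\rho_t$ depends only on $u$. Dropping the index $k$, put $s:=-g(x,y)$ and $\pi_i:=-\lambda\,\partial\rho_t/\partial u_i$. With $B_i$ the $i$th row of $B$,
$$
-\frac{\partial}{\partial u_i}\operatorname{tr}H_t^{-1}=\frac{2u_i}t\operatorname{tr}\big(H_t^{-1}B_i^\top B_iH_t^{-1}\big),\qquad\frac{u_i^2}tB_i^\top B_i\preceq H_t.
$$
Hence $\pi_i\ge0$ and $u_i\pi_i\le\lambda\rho_t$.

Let $\gamma_i',\mu_i',\delta_i\ge0$ be the multipliers of $g_i\le0$, $u_i\ge0$ and $u_is_i\le t$. The KKT conditions give the first line of (5.1) at $z^k$, with
$$
\gamma_i=\gamma_i'-\delta_iu_i,\qquad\mu_i=B_i\beta=\mu_i'-\delta_is_i+\pi_i.
$$
By complementary slackness,
$$
0\le u_i\mu_i-s_i\gamma_i=u_i\pi_i\le\lambda\rho_t\longrightarrow0.\tag{5.4}
$$

Suppose that $(\alpha,\beta,\gamma)$ were unbounded in $k$. A normalized limit would solve the homogeneous equations, with $\mu_\nu=0$ and $\gamma_\eta=0$ by (5.4). This contradicts MPCC-LICQ. So a subsequence converges, and by (5.4) its limit satisfies (5.1).

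If the limit of $\gamma_i$ is positive, then eventually $\gamma_i'>0$. This forces $s_i=0$ and $\delta_i=0$, so $\mu_i\ge0$. ∎

Condition (5.3) is weaker than (5.2). Both allow the sign pattern $\gamma_i<0<\mu_i$, which C-stationarity forbids. The next example shows that a necessary condition must allow it.

**Example 5.1.** We solve (5.1) for Example 2.1. The $x_2$-equation forces $y=2x_2$. If $x_1\ne0$, then $\beta=0$ and $\partial F/\partial x_1=\operatorname{sign}x_1$, so the $x_1$-equation has no solution. Hence
$$
x_1=0,\qquad u=0,\qquad\beta=y,\qquad2y+1-\gamma_1+\gamma_2=0.
$$
There are exactly three weakly stationary points.

| $x$ | $y$ | $(\gamma_i,\mu_i)$ for $i\in\theta$ | Role |
|---|---|---|---|
| $(0,-\frac12)$ | $-1$ | $(-1,1)$ | generalized pessimistic solution |
| $(0,\frac12)$ | $1$ | $(-3,1)$ | local minimizer of $F$ on $\mathcal E$ |
| $(0,-\frac14)$ | $-\frac12$ | $\theta=\varnothing$ | optimistic solution |

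Only the optimistic solution satisfies the sign condition of C-stationarity, and its response is not a worst-case response. The problem therefore has no C-stationary point in the sense of [1].

The failure at $\bar x$ is stable. Perturb $F$ slightly in the $C^1$ norm and tilt $f$ by a small $c$. The generalized solutions then come from minimizing over
$$
\mathcal E_c=\{x\in X,\ x_1\ge c,\ y=-1\}\cup\{x\in X,\ x_1\le c,\ y=1\},
$$
so they stay near $\bar x$. At any weakly stationary point with $x$ near $\bar x$, the $x_2$-equation puts $y$ near $-1$. The other two equations then put $(\gamma_1,\mu_1)$ near $(-1,1)$. Hence $1\in\theta$ and $\gamma_1\mu_1<0$.

## 6 Conclusion and future work

Under our standing assumptions, breakability of ties decides whether a pessimistic bilevel program has a single-level reformulation independent of the leader's objective. For polynomial or analytic followers with breakable ties, one added term turns the optimistic Scholtes relaxation into a convergent method for the pessimistic problem. Under $(A_X^m)$, and for almost every linear tilt, the limit problem is the optimistic problem over the closure of the set of extreme responses.

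Three matters remain open. The convergence results of Section 4 concern minimizers of a nonconvex program, and we have analyzed limits of KKT points only for linear-quadratic followers. When ties persist on an open set, Theorem 4.1 still gives valid bounds, but they need not converge to $v_p$. Finally, the method has not been tested numerically.

## Appendix: a uniform inequality for analytic convex functions

**Lemma A.1.** Assume (An) and let $h\in\{f,g_1,\dots,g_q\}$. There is $C>0$ such that, for all $x\in X$ and $y,y'\in[-R,R]^m$, with $d=y'-y$,
$$
d^\top\nabla^2_{yy}h(x,y)\,d\le C\,\big(h(x,y')-h(x,y)-\nabla_yh(x,y)^\top d\big).
$$

*Proof.* For $z=(x,y,y')$ define the real analytic function
$$
P(z,\sigma):=h(x,y+\sigma d)-h(x,y)-\sigma\nabla_yh(x,y)^\top d.
$$
Let $Z:=X\times[-R,R]^{2m}$. If no constant works, then by compactness the semianalytic set
$$
W:=\{(z,\tau)\in Z\times\mathbb R\mid\tau>0,\ P(z,1)<\tau\,\partial_\sigma^2P(z,0)\}
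$$
has a point $(\bar z,0)$ in its closure. The curve selection lemma [12] provides a curve $(z(\varepsilon),\tau(\varepsilon))$ that is analytic near $\varepsilon=0$, starts at $(\bar z,0)$, and lies in $W$ for small $\varepsilon>0$.

The function $P(z(\varepsilon),\sigma)$ is analytic near $\{0\}\times[0,1]$. It is not identically zero, because the inequality defining $W$ is strict. We can therefore write it as $\varepsilon^kP_1(\varepsilon,\sigma)$, where $P_1$ is analytic and $P_0:=P_1(0,\cdot)$ does not vanish identically on $[0,1]$.

For $\varepsilon>0$, the function $P_1(\varepsilon,\cdot)$ vanishes at $0$ and is nondecreasing on $[0,1]$, by convexity of $h(x,\cdot)$. The same is true of $P_0$, so $P_0(1)>0$. On the other hand, divide the inequality defining $W$ by $\varepsilon^k$ and let $\varepsilon\downarrow0$. Since $\tau(0)=0$, this gives $P_0(1)\le0$, a contradiction. ∎
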